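# The Price of Costly Disposal: Approximate Elicitation of k-wise Dependent Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-wise dependent valuation on $m$ items has $\Theta(m^k)$ parameters, whether or not the bidder can freely dispose of items. We ask whether free disposal nevertheless makes such a valuation cheaper to communicate when an error of $\epsilon$ is tolerated on every bundle. It does, by one factor of $m$. For small constant $\epsilon$, and up to logarithmic factors, the cost is $m^k$ bits with costly disposal, $m^{k-1}$ with free disposal, and $m^{k-2}$ if the valuation is also submodular or supermodular ($k\ge3$). In general, fixing the signs of the interactions of orders $1,\dots,j$, where $j<k$, makes the cost $\tilde\Theta(\min\{m^{k-j}/\epsilon^2,\,m^k\})$.

We also obtain tight bounds for finding a nearly optimal allocation, and a polynomial saving with value queries alone. The upper bounds rest on a dimension-free solution of the moment problem near the Gaussian distribution.

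## 1 Introduction

**Background.** Efficient allocation in a combinatorial auction takes exponential communication unless the valuations are restricted [15]. Conitzer, Sandholm and Santi [7] proposed the class $\mathbf G_k$ of valuations in which at most $k$ items interact at a time, and showed that $O(m^k)$ value queries determine such a valuation.

These valuations are polynomials of degree $k$ on the Boolean cube. Learning a bounded polynomial exactly takes $\Theta(m^k)$ queries [9], while $O(\log m)$ suffice for small mean square error [8]. An auctioneer needs accuracy on every bundle, since the optimal allocation may use atypical ones. Descriptions with this guarantee are studied under the name of sketches, usually with multiplicative error. Short sketches exist for graph cuts and coverage functions (see [2, 5, 6] for upper and lower bounds), but not for general monotone submodular valuations [3].

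**Motivation.** One feature of $\mathbf G_k$ stressed in [7] is that it can express *costly disposal*: an additional item may lower the value of a bundle. We ask how much communication this feature costs.

Counting parameters suggests that it costs nothing, because the monotone valuations form a full-dimensional part of $\mathbf G_k$. If all the coefficients of a valuation are nonnegative, sampling them gives an approximate description of nearly linear size. Monotonicity is much weaker than this, and permits heavy cancellation between coefficients. For monotone valuations and $k\ge3$, we know of no earlier bound with an exponent below $k$.

**Summary of results.** We determine the cost of approximate elicitation, up to logarithmic factors, in both $m$ and $\epsilon$. Free disposal saves one factor of $m$, and each further order of interaction with a fixed sign saves another. The upper bound uses one deterministic message, and the lower bound holds for randomized interactive protocols.

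For unrestricted, monotone, and monotone submodular bidders, the same bounds govern the deterministic communication needed for a nearly optimal two-bidder allocation. With value queries only and small constant error, free disposal lowers the number of queries from $\tilde\Theta(m^k)$ to $\tilde O(m^{k-1/2})$.

**Remark.** Errors are additive, with values scaled to $[0,1]$. We count bits and queries, and do not claim that the protocols are computationally efficient. For value queries, a polynomial gap remains between our upper and lower bounds.

## 2 Valuations with signed interactions

Let $I$ be a set of $m$ items. A *valuation* is a function $v:2^I\to[0,1]$ with $v(\emptyset)=0$. It has a unique representation $v(S)=\sum_{T\subseteq S}w(T)$, and it belongs to $\mathbf G_k$ if the *weight* $w(T)$ vanishes whenever $|T|>k$. A function $h$ is an *$\epsilon$-approximation* of $v$ if $|h(S)-v(S)|\le\epsilon$ for all $S$.

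For disjoint sets $J$ and $S$, the *interaction* of $J$ in the presence of $S$ is
$$\Delta_Jv(S)=\sum_{T\subseteq J}(-1)^{|J\setminus T|}\,v(S\cup T).$$

**Definition 1** *Let $0\le j<k$ and $s=(s_1,\dots,s_j)\in\{\pm1\}^j$, with $s_1=1$ if $j\ge1$. The class $\mathbf G_k^s$ consists of the $v\in\mathbf G_k$ such that $s_{|J|}\Delta_Jv(S)\ge0$ whenever $1\le|J|\le j$ and $S\cap J=\emptyset$.*

For $j=0$ this is all of $\mathbf G_k$. The case $j=1$ is free disposal. For $j=2$ we get the monotone submodular valuations ($s_2=-1$) and the supermodular ones ($s_2=1$).

For example, a bidder who needs any two out of three licenses has weight $1$ on each pair and $-2$ on the triple. Her valuation satisfies free disposal, although its weights have both signs.

Throughout, $k\ge2$ is fixed, $m$ is sufficiently large in terms of $k$, and $0<\epsilon\le1$. We put
$$d=k-j,\qquad D=\min\{m^{d}/\epsilon^2,\ m^k\}.$$
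The letter $C$ denotes constants depending only on $k$, and a tilde hides powers of $\log(m/\epsilon)$. We identify a bundle with the vector in $\{\pm1\}^m$ that is $+1$ on its items. Thus $v$ is a multilinear polynomial of degree at most $k$, defined on all of $\mathbb R^m$.

## 3 Expressive power of $\mathbf G_k^s$ valuations

We measure the richness of $\mathbf G_k^s$ by how well its members can correlate with random signs. The derivatives of order $j$ of a member are, up to sign, nonnegative polynomials of degree $d$ on the cube, and their sum is bounded.

A nonnegative polynomial with bounded mean can have coefficients of total size about $m^{d/2}$, as $(\sum_ix_i/\sqrt m)^d$ shows for even $d$. Sampling coefficients on the basis of this bound gives about $m^{d+1}$ bits, which is no saving under free disposal. The next theorem lets us exploit nonnegativity more effectively.

A *flattening* of a tensor is the matrix obtained by dividing its index positions into two nonempty groups, one for rows and one for columns. Let $\|M\|$ be the largest operator norm of a flattening of $M$. Let $\xi$ be a standard Gaussian vector in $\mathbb R^m$.

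**Theorem 1** *For each $d\ge2$ there is $c_d\in(0,1]$, independent of $m$, with the following property. For every symmetric tensor $M$ of order $d$ with $\|M\|\le c_d$, there is a random vector $X$, whose coordinates are polynomials of degree at most $d-1$ in $\xi$, such that*
$$\mathbb E X^{\otimes r}=\mathbb E\xi^{\otimes r}\quad(r<d),\qquad \mathbb E X^{\otimes d}=\mathbb E\xi^{\otimes d}+M .$$

All proofs are in the Appendix. The proof of Theorem 1 orients a network of tensors so that it becomes a product of operators, an idea used for graphs of matrices by Mingo and Speicher [14].

The closest results we know are the volume estimates for nonnegative forms in [4] and the separability threshold for random quantum states in [1]. Both concern rotation-invariant measures. Theorem 1 applies to each individual tensor, which lets us handle adversarially chosen bundles.

**Theorem 2** *Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs, and let each $x_t\in\{\pm1\}^m$ be a function of $\sigma_1,\dots,\sigma_{t-1}$. With probability at least $1-m^{-k}$,*
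$$\sup_{v\in\mathbf G_k^s}\Big|\sum_{t=1}^N\sigma_tv(x_t)\Big|\le R\sqrt N,\qquad\text{where } R=C\,m^{(d-1)/2}(\log m)^{d^2/2}.$$

## 4 Learning $\mathbf G_k^s$ valuations approximately

Suppose the auctioneer proposes a function $h$. A *correction* consists of a bundle $S$ with $|v(S)-h(S)|>\epsilon$ and a number in $[0,1]$ within $\epsilon/5$ of $v(S)$. We combine Theorem 2 with Littlestone's algorithm [13], in the real-valued form of [18].

**Theorem 3** *There is a deterministic rule for updating $h$ under which any $v\in\mathbf G_k^s$ causes at most $O(m^{d-1}\epsilon^{-2}(\log m)^{d^2})$ corrections, however they are chosen.*

**Corollary 1** *A bidder in $\mathbf G_k^s$ can specify an $\epsilon$-approximation of her valuation in one message of $\tilde O(D)$ bits.*

Interaction and randomness do not improve on this.

**Theorem 4** *There is $\epsilon_0>0$, depending only on $k$, such that the following holds for $\epsilon\le\epsilon_0$. A protocol that gives the auctioneer an $\epsilon$-approximation of each $v\in\mathbf G_k^s$ with probability at least $2/3$ uses $\Omega(D)$ bits in the worst case. If it consists of exactly answered value queries, it uses $\Omega(D/\log m)$ queries.*

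A correction requires the bidder to find an informative bundle. Part of the saving survives if she only reports the values of random bundles.

**Theorem 5** *Let $j\in\{1,2\}$ and $\epsilon\ge m^{-j/2}$. From the values of $\tilde O(m^{k-j/2}/\epsilon)$ independent uniform bundles, the auctioneer can compute an $\epsilon$-approximation of $v\in\mathbf G_k^s$ with probability at least $2/3$.*

Together with the case $j=0$ of Theorem 4, this separates free from costly disposal in the query model of [7]. We do not know whether $\tilde O(D)$ value queries suffice.

## 5 Allocation with $\mathbf G_k^s$ valuations

An *allocation* is a partition of all the items among the bidders. It is *$\epsilon$-optimal* if its total value is within $\epsilon$ of the maximum. A *demand query* posts a price $h(S)$ for each bundle, and the bidder returns a maximizer of $v(S)-h(S)$. The reduction of Lahaie and Parkes [11] turns Theorem 3 into an auction.

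**Theorem 6** *For a fixed number of bidders in $\mathbf G_k^s$, an $\epsilon$-optimal allocation can be found deterministically with $\tilde O(D)$ bits, or with $\tilde O(m^{d-1}/\epsilon^2)$ demand and value queries.*

Allocation can be much easier than elicitation. For two supermodular bidders it is a submodular minimization problem, which takes polynomially many value queries with an exponent independent of $k$ [19]. For all the other classes in Definition 1, deterministic protocols have no such shortcut.

**Theorem 7** *Assume that $j\le1$ or $s_2=-1$, and let $\epsilon\le\epsilon_0$. A deterministic protocol that finds an $\epsilon$-optimal allocation for two bidders in $\mathbf G_k^s$ uses $\Omega(D)$ bits. If it consists of demand and value queries, it uses $\Omega(D/m)$ queries.*

## 6 The hierarchy of sign conditions

We collect the bounds for constant error.

**Theorem 8** *Fix $\epsilon\le\epsilon_0$. Eliciting an $\epsilon$-approximation in $\mathbf G_k^s$ takes $\tilde\Theta(m^{k-j})$ bits. Up to logarithmic factors the following costs hold, where allocation is deterministic and between two bidders.*

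| Valuations in $\mathbf G_k$ | Bits to elicit or allocate | Demand and value queries to allocate | Value queries to elicit |
|---|---|---|---|
| Costly disposal allowed | $m^k$ | $m^{k-1}$ | $m^k$ |
| Free disposal | $m^{k-1}$ | $m^{k-2}$ | between $m^{k-1}$ and $m^{k-1/2}$ |
| Free disposal, submodular ($k\ge3$) | $m^{k-2}$ | $m^{k-3}$ | between $m^{k-2}$ and $m^{k-1}$ |

The saving in bits shrinks as the accuracy increases, and disappears when $\epsilon$ reaches $m^{-j/2}$.

## A Appendix

### A.1 Standard tools

We write $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$, using the uniform measure for functions on $\{\pm1\}^m$. For a vector $y$, let $|y|_\infty=\max_i|y_i|$. Let $\chi_T(x)=\prod_{i\in T}x_i$.

**(F1)** If $f$ is a polynomial of degree at most $r$ in independent uniform signs or standard Gaussians, then $\|f\|_p\le p^{r/2}\|f\|_2$ for $p\ge2$, and $\|f\|_2\le e^r\|f\|_1$ [16, Chapters 9 and 11].

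**(F2)** Let $1\le r\le k$. If $Y_1,\dots,Y_N$ are independent and centered, with $\|Y_t\|_p\le\alpha p^{r/2}$ for all $p\ge2$, then $\|\sum_tY_t\|_p\le C\alpha(\sqrt{pN}+p^{r/2})$ for all $p\ge2$. This is the moment form of [10, Theorem 3.1].

**(F3)** Let $\sigma_t$ be independent uniform signs, and let $F_t$ be symmetric $n\times n$ matrices determined by $\sigma_1,\dots,\sigma_{t-1}$. For fixed $\lambda,\beta>0$, with probability at least $1-ne^{-\beta}$,
$$\sum_t\sigma_tF_t\preceq\frac\lambda2\sum_tF_t^2+\frac\beta\lambda\,\mathrm{Id}.$$
This is Markov's inequality for the supermartingale of [20, Lemma 2.1], using $\log\cosh(\lambda F)\preceq\lambda^2F^2/2$.

**(F4)** The Wick product ${:}\xi_{i_1}\cdots\xi_{i_r}{:}$ is obtained from the monomial by replacing each power $\xi_i^a$ by the monic Hermite polynomial of degree $a$ in $\xi_i$. The joint cumulant of several Wick products is a sum over perfect matchings of all their factors. The sum runs over the matchings that pair no two factors of the same product and that connect all the products. Each contributes the product of the covariances of its pairs [17, Chapter 7].

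**(F5)** If $f$ has degree at most $k$ and $|f|\le1$ on $[-1,1]^m$, then its homogeneous parts are bounded by $C$ there. Indeed, they are the coefficients of the univariate polynomial $t\mapsto f(tx)$, which is bounded by $1$ on $[-1,1]$. Consequently $|f(y)|\le C\max\{1,|y|_\infty\}^k$ for all $y$.

### A.2 Proofs

**Proof of Theorem 1.** Constants in this proof depend only on $d$. For a tensor $B$ of order $r\ge2$, define a centered random vector by
$$X^B_i=\sum_{i_2,\dots,i_r}B(i,i_2,\dots,i_r)\,{:}\xi_{i_2}\cdots\xi_{i_r}{:}\ .$$
In particular $X^{\mathrm{Id}}=\xi$. We look for $X=\xi+X^{A_2}+\dots+X^{A_d}$, where $A_r$ is symmetric of order $r$.

Let $2\le r\le d$. By multilinearity and (F4), the cumulant tensor $\kappa_r(X)$ is a sum of at most $C$ *networks*. A network is given by a connected loopless multigraph on $r$ vertices, with a tensor $B_l\in\{\mathrm{Id},A_2,\dots,A_d\}$ at vertex $l$. The first index of each $B_l$ is free. Each other index belongs to an edge and is contracted with the index at the other end.

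*Claim. For arbitrary tensors $B_l$, a network has norm at most $\prod_l\|B_l\|$.*

A flattening divides the free indices, and hence the vertices, into nonempty sets $V_{\rm in}$ and $V_{\rm out}$. List $V_{\rm in}$ by decreasing graph distance from $V_{\rm out}$, and then list $V_{\rm out}$ by increasing distance from $V_{\rm in}$. By connectivity, every vertex in $V_{\rm in}$ has a later neighbor, and every vertex in $V_{\rm out}$ has an earlier one.

Direct each edge from its earlier end to its later end. Regard the free indices at $V_{\rm in}$ as incoming and those at $V_{\rm out}$ as outgoing. Every vertex now has both incoming and outgoing indices. So $B_l$ acts from the former to the latter as one of its own flattenings.

The flattening of the network is the composition of these maps in the listed order, each tensored with the identity on the other open indices. This proves the claim.

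A vertex carrying $\mathrm{Id}$ has degree one. Hence a network with only identities exists just for $r=2$, and it equals $\mathrm{Id}$. A network with exactly one other tensor must be a star with $A_r$ at its center. There are $r\cdot(r-1)!$ such networks, each equal to $A_r$. Therefore
$$\kappa_r(X)=\kappa_r(\xi)+r!\,A_r+\mathcal E_r(A),$$
where $\mathcal E_r(A)$ is the sum of the networks in which at least two vertices carry tensors from $A=(A_2,\dots,A_d)$. It is symmetric because the other terms are.

Put $\|A\|=\max_r\|A_r\|$. The claim and multilinearity give, for $\|A\|,\|A'\|\le\rho\le1$,
$$\|\mathcal E_r(A)\|\le C\rho^2,\qquad\|\mathcal E_r(A)-\mathcal E_r(A')\|\le C\rho\|A-A'\|,$$
with some $C\ge1$. Take $\rho=1/(2C)$ and $c_d=\rho/2$. Set $M_d=M$ and $M_r=0$ for $r<d$. Then
$$A\mapsto\big((M_r-\mathcal E_r(A))/r!\big)_{r=2}^d$$
is a contraction of the ball of radius $\rho$ into itself.

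At its fixed point, $\kappa_r(X)=\kappa_r(\xi)+M_r$ for all $r\le d$. The $r$-th moment tensor is $\kappa_r$ plus a polynomial in the lower cumulants, so the theorem follows. ∎

**Proof of Theorem 2.** Write $v=\sum_T\hat v(T)\chi_T$ and put $s_0=1$.

*Step 1: the derivatives.* Let $|J|=r\le j$. The polynomial $s_r\partial_Jv$ is multilinear, and its values at the vertices of the cube have the form $2^{-r}s_r\Delta_Jv(S)\ge0$. So it is nonnegative on $[-1,1]^m$.

The sum $\sum_{|J|=r}\partial_Jv(x)$ is the degree-$r$ part of $y\mapsto v(x+y)$, evaluated at $y=(1,\dots,1)$. Two applications of (F5) give
$$s_r\partial_Jv\ge0,\qquad\sum_{|J|=r}s_r\partial_Jv\le C\qquad\text{on }[-1,1]^m. \tag{1}$$
From now on $J$ ranges over the sets of size $j$, and $q_J=s_j\partial_Jv$. This polynomial has degree at most $d$.

*Step 2: the terms of degree below $k$.* For $r\le j$, evaluating (1) at $0$ gives $\sum_{|T|=r}|\hat v(T)|\le C$.

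For $j<r<k$, each $\hat v(T)$ with $|T|=r$ is, up to sign, a coefficient of degree $r-j\le d-1$ in some $q_J$. Nonnegativity gives $\|q_J\|_1=q_J(0)$. By Cauchy–Schwarz, (F1) and (1),
$$\sum_{|T|=r}|\hat v(T)|\le m^{(d-1)/2}\sum_J\|q_J\|_2\le e^dm^{(d-1)/2}\sum_Jq_J(0)\le Cm^{(d-1)/2}.$$
If $d=1$, the final bound also holds for $r=k$. In that case $q_J$ is affine and nonnegative on the cube, so its linear coefficients have total absolute value at most $q_J(0)$.

By Azuma's inequality, with probability at least $1-m^{-k}/2$ we have $|\sum_t\sigma_t\chi_T(x_t)|\le C\sqrt{N\log m}$ for all $|T|\le k$. The terms treated so far then contribute at most $C\sqrt{Nm^{d-1}\log m}$. It remains to treat the degree-$k$ part $v_k$ when $d\ge2$.

*Step 3: normalizing the leading term.* Write the degree-$d$ part of $q_J$ as $\langle Z_J,x^{\otimes d}\rangle$, with $Z_J$ symmetric. Each set of size $k$ contains $\binom kj$ sets $J$, so
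$$\binom kj\sum_t\sigma_tv_k(x_t)=s_j\sum_J\langle Z_J,M_J\rangle,\qquad M_J=\sum_t\sigma_t\chi_J(x_t)\,x_t^{\otimes d}. \tag{2}$$
Let $\Sigma=\mathrm{Id}+\frac1N\sum_tx_tx_t^\top$. Its diagonal entries equal $2$. We show that, with probability at least $1-m^{-k}/2$,
$$\|(\Sigma^{-1/2})^{\otimes d}M_J\|\le\Lambda:=C\sqrt{Nm^{d-1}\log m}\qquad\text{for all }J. \tag{3}$$

Fix $J$ and $1\le r<d$. Put $a_t=x_t^{\otimes r}$, $b_t=x_t^{\otimes(d-r)}$, and
$$F_t=\chi_J(x_t)\begin{pmatrix}0&a_tb_t^\top\\ b_ta_t^\top&0\end{pmatrix},\qquad W=\begin{pmatrix}\Sigma^{\otimes r}&0\\0&\Sigma^{\otimes(d-r)}\end{pmatrix}\succeq\mathrm{Id}.$$
The matrix $F_t^2$ is block diagonal, with blocks $m^{d-r}a_ta_t^\top$ and $m^rb_tb_t^\top$. We have $a_ta_t^\top\preceq m^{r-1}x_tx_t^\top\otimes\mathrm{Id}$, so $\sum_ta_ta_t^\top\preceq Nm^{r-1}\Sigma^{\otimes r}$. The same argument applies to $b_t$. Hence $\sum_tF_t^2\preceq Nm^{d-1}W$.

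Apply (F3) with $\beta=C\log m$ and $\lambda=\sqrt{\beta/(Nm^{d-1})}$. It gives $\sum_t\sigma_tF_t\preceq\Lambda W$. The largest eigenvalue of $W^{-1/2}(\sum_t\sigma_tF_t)W^{-1/2}$ is the operator norm of the $(r,d-r)$ flattening of the symmetric tensor in (3). A union bound over $J$ and $r$ proves (3).

*Step 4: using nonnegativity.* Fix signs for which (3) holds, and fix any $v\in\mathbf G_k^s$. Let $X_J$ be given by Theorem 1 for the tensor $\pm(c_d/\Lambda)(\Sigma^{-1/2})^{\otimes d}M_J$, with the sign opposite to that of $\langle Z_J,M_J\rangle$. Put
$$p=(k+1)\log_2m,\qquad L=4p^{(d-1)/2},\qquad Y=\Sigma^{1/2}\xi/L,\qquad Y_J=\Sigma^{1/2}X_J/L.$$
The moments of $Y$ and $Y_J$ agree below order $d$, and at order $d$ they differ by $\pm c_dM_J/(\Lambda L^d)$. Thus
$$\frac{c_d}{\Lambda L^d}\,|\langle Z_J,M_J\rangle|=\mathbb E\,q_J(Y)-\mathbb E\,q_J(Y_J). \tag{4}$$

The covariance of $X_J$ equals $\mathrm{Id}$ if $d\ge3$, and is at most $2\,\mathrm{Id}$ if $d=2$. So each coordinate of $Y_J$ or $Y$ is a polynomial of degree at most $d-1$ in $\xi$, with $L_2$ norm at most $2/L$. By (F1), its $L_p$ norm is at most $1/2$. Therefore $\mathbb E|Y_J|_\infty^p$ and $\mathbb E|Y|_\infty^p$ are at most $m2^{-p}=m^{-k}$.

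Using (1) inside the cube and (F5) outside it, we have for every $y\in\mathbb R^m$
$$q_J(y)\ge-C|y|_\infty^p,\qquad\sum_Jq_J(y)\le C(1+|y|_\infty^p).$$
Now sum (4) over the at most $m^j$ sets $J$. Since $Y$ is the same for every $J$, the right side totals at most $C$. Hence
$$\sum_J|\langle Z_J,M_J\rangle|\le C\Lambda L^d\le C\sqrt{Nm^{d-1}}\,(\log m)^{(d^2-d+1)/2}.$$
With (2) and Step 2, this proves the theorem. ∎

**Proof of Theorem 3.** Let $\gamma=\epsilon/5$. Say that $V\subseteq\mathbf G_k^s$ *shatters depth $N$* if there are bundles $S_t$ and numbers $z_t\in[0,1]$, both functions of $\sigma_1,\dots,\sigma_{t-1}$, with the following property. For every $\sigma\in\{\pm1\}^N$, some $v\in V$ satisfies $\sigma_t(v(S_t)-z_t)\ge\gamma$ for all $t$. Let $\dim V$ be the largest such $N$, with $\dim\emptyset=-1$.

For uniform $\sigma$, Chebyshev's inequality gives $|\sum_t\sigma_tz_t|\le2\sqrt N$ with probability at least $3/4$. Some $\sigma$ satisfies both this bound and that of Theorem 2. For that $\sigma$ we get $\gamma N\le(R+2)\sqrt N$. Thus $\dim\mathbf G_k^s\le(R+2)^2/\gamma^2$.

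The auctioneer maintains a set $V$ containing the true valuation, starting from $\mathbf G_k^s$. For $y\in[0,1]$ let
$$V_{S,y}=\{v\in V:|v(S)-y|\le\gamma\}.$$
If $|y-y'|\ge4\gamma$, then $V_{S,y}$ and $V_{S,y'}$ cannot both have dimension $\dim V$. Otherwise, taking $S_1=S$ and $z_1=(y+y')/2$ would let $V$ shatter one more level.

Define $h(S)$ to be some $y$ with $\dim V_{S,y}=\dim V$, or $0$ if there is none. A correction $(S,y')$ has $|y'-h(S)|>4\gamma$. Replacing $V$ by $V_{S,y'}$ therefore lowers its dimension and retains the true valuation. This can happen at most $(R+2)^2/\gamma^2$ times. ∎

**Proof of Corollary 1.** The bidder simulates the rule of Theorem 3 until no correction is possible, and sends the list of corrections. Each takes $m+O(\log(2/\epsilon))$ bits, for a total of $\tilde O(m^d/\epsilon^2)$.

Alternatively, she sends her at most $m^k$ weights, each bounded by $2^k$, to precision $\epsilon/m^k$. This takes $\tilde O(m^k)$ bits. ∎

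**Proof of Theorem 4.** We may assume $m=2k\ell$, by letting the valuations ignore fewer than $2k$ items.

*The family.* Arrange the items in pairs $e=(a_e,a'_e)$, and divide the pairs into groups $\Gamma_1,\dots,\Gamma_k$ of size $\ell$. Put $y_e(S)=\mathbf 1[a_e\in S]-\mathbf 1[a'_e\in S]$. For $u\in\{\pm1\}^{k\ell}$, let $S_u$ be the bundle with $y(S_u)=u$, and define
$$\phi_u(S)=\prod_{g=1}^k\Big(\frac1\ell\sum_{e\in\Gamma_g}u_ey_e(S)\Big).$$
This function has degree $k$ and satisfies
$$\phi_u(\emptyset)=0,\qquad\phi_u(S_u)=1,\qquad\phi_u(I\setminus S)=(-1)^k\phi_u(S).$$

Let $\eta>0$ be a sufficiently small constant depending on $k$. Put $\epsilon_0=\sqrt\eta$, $\theta=8\epsilon$ and $N=\lfloor\eta D/m\rfloor$, so that $N\ge1$. For a uniformly random tuple $U=(u_1,\dots,u_N)$, let $P_U=\sum_t\phi_{u_t}$. Call $U$ *good* if it satisfies the following three conditions.

- (a) We have $\theta|P_U(S)|\le|S|/(8m)$ for all $S$. Also $\theta|\Delta_JP_U(S)|\le\frac12(4m)^{-|J|}$ for all disjoint $J,S$ with $1\le|J|\le j$.
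- (b) We have $P_U(S_{u_t})\ge7/8$ for all $t$.
- (c) The set $H_U=\{u:|P_U(S_u)|>1/8\}$ has density at most $2^{-\eta m/2}$.

*Most tuples are good.* Let $1\le|J|=r\le j$. Then $\Delta_J\phi_u(S)$ vanishes unless the items of $J$ lie in distinct groups. In that case it is $\ell^{-r}$ times a sign times the remaining $k-r\ge d$ factors of $\phi_u(S)$. These factors are independent of each other and of the sign. Each is centered, with variance at most $\min\{\ell,|S|\}/\ell^2$. By (F1) and (F2),
$$\theta\|\Delta_JP_U(S)\|_{2m}\le C\theta m^{-r}\big(\sqrt{Nm^{1-d}}+1\big)\le C\sqrt\eta\,m^{-r}.$$
If $j=0$, then $d=k$, and the same computation gives
$$\theta\|P_U(S)\|_{2m}\le C\sqrt\eta\,(|S|/m)^{k/2}\le C\sqrt\eta\,|S|/m.$$
A random variable exceeds twice its $L_{2m}$ norm with probability at most $4^{-m}$, and there are at most $3^m$ pairs $(J,S)$. For $j\ge1$, the first part of (a) follows from the second by adding the items of $S$ one at a time. So (a) holds with probability $1-o(1)$.

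Next fix $u$. By (F1) and (F2) with $p=\eta m$, a sum of at most $N\le\eta m^{k-1}$ independent terms $\phi_{u_t}(S_u)$ has $L_p$ norm at most $C(\eta+\eta^{k/2})\le1/16$. Its absolute value therefore exceeds $1/8$ with probability at most $2^{-\eta m}$.

Averaging over $u$ and using Markov's inequality gives (c) with probability $1-o(1)$. Conditioning on $u_t$, applying the estimate to the other $N-1$ terms, and taking a union bound over $t$ does the same for (b). Thus $U$ is good with probability at least $0.9$.

*The valuations.* With $s_1=1$ also when $j=0$, let
$$b(S)=\sum_{r=1}^{\max\{j,1\}}s_r(4m)^{-r}\binom{|S|}r .$$
Then $b\le1/3$. For $1\le|J|=r\le\max\{j,1\}$,
$$s_r\Delta_Jb(S)\ge(4m)^{-r}\Big(1-\sum_{a\ge1}4^{-a}\Big)=\tfrac23(4m)^{-r}.$$
In particular $b(S)\ge|S|/(6m)$. By (a), both functions $b\pm\theta P_U$ belong to $\mathbf G_k^s$ when $U$ is good. Put $v_U=b+\theta P_U$.

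*Counting.* Suppose $U$ and $U'$ are good, and one function $\epsilon$-approximates both $v_U$ and $v_{U'}$. Then $|P_U-P_{U'}|\le1/4$ everywhere. By (b), every entry of $U$ lies in $H_{U'}$. For fixed $U'$, (c) shows that this event has probability at most
$$\pi:=2^{-\eta mN/2}=2^{-\Omega(D)}.$$
So any one output is correct on a set of good tuples of probability at most $\pi$.

By averaging, we can fix the coins of the protocol so that it succeeds on a set of good tuples of probability at least $0.6$. It then has at least $0.6/\pi$ outputs, and so uses $\Omega(D)$ bits.

Finally, $\ell^kP_U(S)$ is an integer of absolute value at most $N\ell^k$. Hence a value query has only $m^{O(1)}$ possible answers on this family, and $\Omega(D/\log m)$ queries are needed. ∎

**Proof of Theorem 5.** We use two independent batches of $Q$ queries, where $Q$ is $m^{k-j/2}/\epsilon$ times a sufficiently large power of $\log m$. Note that $m^{k-1}\le Q\le m^{k+1}$.

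*First batch.* Let $x_1,\dots,x_Q$ be the queried bundles, and let $\mathcal F=\{v-v':v'\in\mathbf G_k^s\}$. Symmetrization and the contraction principle [12] give the first inequality below, and Theorem 2 gives the second:
$$\mathbb E\sup_{f\in\mathcal F}\Big(\|f\|_1-\frac1Q\sum_t|f(x_t)|\Big)\le\frac CQ\,\mathbb E\sup_{f\in\mathcal F}\Big|\sum_t\sigma_tf(x_t)\Big|\le\frac CQ\big(R\sqrt Q+Qm^{-k}\big)\le\frac{CR}{\sqrt Q}.$$
The supremum on the left is nonnegative, since $0\in\mathcal F$.

The auctioneer chooses any $v'\in\mathbf G_k^s$ consistent with the answers. By Markov's inequality and (F1), with probability at least $0.9$ the difference $f=v-v'$ satisfies $\|f\|_2\le\tau:=CR/\sqrt Q$. Condition on such a first batch.

*Second batch.* Let $K(z,x)=\sum_{|T|\le k}\chi_T(z)\chi_T(x)$. Then $f(x)=\mathbb E_zf(z)K(z,x)$ and $\|K(\cdot,x)\|_2\le2m^{k/2}$. After querying $z_1,\dots,z_Q$, the auctioneer outputs $v'+g$, where
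$$g(x)=\frac1Q\sum_tf(z_t)K(z_t,x).$$

Put $p=(k+2)\log_2m$, $B=2p^{k/2}\tau$ and $f_1=f\cdot\mathbf 1[|f|\le B]$. By (F1), $\mathbb E|f/B|^p\le m^{-k-2}$. Hence $f(z_t)=f_1(z_t)$ for all $t$ with probability at least $1-1/m$. It also follows that $\|f-f_1\|_2^2\le B^2m^{-k-2}$, so $|f(x)-\mathbb E_zf_1(z)K(z,x)|\le B$ for all $x$.

By (F1), the centered versions of the variables $f_1(z_t)K(z_t,x)$ satisfy (F2) with $r=k$ and $\alpha=CBm^{k/2}$. Use the moment of order $2m$ and a union bound over the $2^m$ points $x$. With probability $1-o(1)$,
$$\max_x|g(x)-f(x)|\le CB\Big(1+\sqrt{m^{k+1}/Q}+m^k/Q\Big)\le CB\sqrt{m^{k+1}/Q}.$$
Since $B\le\sqrt{m^{k-j-1}/Q}\,(\log m)^{C}$, the error is at most $C(\log m)^Cm^{k-j/2}/Q\le\epsilon$. ∎

**Proof of Theorem 6.** Let there be $n$ bidders, and put $\delta=\epsilon/(2n)$. For the bit bound, each bidder sends a $\delta$-approximation by Corollary 1, and the auctioneer optimizes their sum.

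For the query bound, run the rule of Theorem 3 with accuracy $\delta$ for each bidder $i$, and call its current proposal $h_i$. In each round, compute an allocation $(S_i)$ maximizing $\sum_ih_i(S_i)$. Ask each bidder for her demand $T_i$ at prices $h_i$, and for $v_i(S_i)$ and $v_i(T_i)$.

If some answer differs from $h_i$ by more than $\delta$, use it as a correction and start another round. Otherwise $v_i\le h_i+\delta$ on every bundle and $v_i(S_i)\ge h_i(S_i)-\delta$, so $(S_i)$ is $\epsilon$-optimal. Theorem 3 bounds the number of rounds. ∎

**Proof of Theorem 7.** We use the family from the proof of Theorem 4, and pair each valuation with a complementary one in the manner of Nisan and Segal [15].

For good $U,U'$, give the first bidder $b+\theta P_U$ and the second $b-(-1)^k\theta P_{U'}$. If the first bidder receives $S$, the total value is
$$b(S)+b(I\setminus S)+\theta F(S),\qquad F=P_U-P_{U'}.$$
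The assumption on $s$ makes $b$ a concave function of $|S|$. So $b(S)+b(I\setminus S)$ attains its maximum whenever $|S|=m/2$, and in particular at every $S_u$.

Suppose the inputs $(U,U)$ and $(U',U')$ produce the same transcript, after which the auctioneer gives $S^*$ to the first bidder. The inputs $(U,U')$ and $(U',U)$ then produce this transcript too. The allocation is $\epsilon$-optimal for both, so for all $u,u'$,
$$\theta F(S_u)\le\theta F(S^*)+\epsilon,\qquad-\theta F(S_{u'})\le-\theta F(S^*)+\epsilon.$$
Adding gives $F(S_u)\le F(S_{u'})+1/4$.

By (c), we may choose $u'\notin H_U\cup H_{U'}$. Then $F(S_{u'})\le1/4$, so $F(S_u)\le1/2$ for all $u$. By (b), $P_{U'}(S_{u_t})\ge3/8$ for every entry $u_t$ of $U$, so every entry of $U$ lies in $H_{U'}$.

Thus the good tuples $U$ for which $(U,U)$ produces a given transcript have probability at most $\pi$. There are therefore at least $0.9/\pi=2^{\Omega(D)}$ transcripts, which proves the bit bound. With a fixed rule for breaking ties, each demand or value query has at most $2^m$ possible answers on this family. This proves the query bound. ∎
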